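# Which Concave Fairness Criteria Guarantee Equilibrium Among Energy Aggregators: A Polymatroid Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregators buy energy at a price that rises with the total load $Y$, and divide it among their users by a fairness criterion. Li, Motoki and Zhang state that $\alpha$-fair criteria always give a quasiconcave game with a pure Nash equilibrium. We determine exactly when such a guarantee holds. Take a continuous concave criterion that increases when all surpluses increase, and a nonnegative, continuous, strictly increasing and unbounded price $p$. We prove that an equilibrium exists for all concave utilities and all single-user rivals if and only if $Yp(Y)$ is convex and every nonempty upper level set of the criterion is a contra-polymatroid.

The symmetric, homogeneous criteria that qualify amount to maximizing total surplus subject to a convex floor on the Lorenz curve. They range from social welfare to max-min fairness. Every criterion that does not qualify fails in some two-player market with a linear price. This includes $\alpha$-fairness for $0<\alpha<\infty$ and at least two users. With two periods and linear prices, the only symmetric criteria that keep the guarantee are functions of total surplus.

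## I. Introduction

Small electricity users usually reach the wholesale market through an aggregator, which decides how much to buy and who consumes it. Maximizing the total surplus of a group can leave some members with very little, so fairness has been added to models of energy communities [1] and virtual power plants [2]. Li, Motoki and Zhang [3] let an aggregator maximize an $\alpha$-fair function [4] of its users' surpluses. In [5] they let several such aggregators compete. This paper asks two questions: 1) which fairness criteria ensure that this competition has an equilibrium, and 2) whether they still do so when energy is traded in two periods.

The main theorem of [5] asserts quasiconcavity and existence of a pure equilibrium for every $\alpha$, all concave utilities and all continuous increasing prices. Its proof identifies the derivative of an aggregator's payoff with the multiplier of the energy balance constraint. This omits the effect of the purchase on the price, and we show that the statement is false in that generality. For quadratic utilities and convex prices, [3] gives concave reformulations when $\alpha\in\{0,1,\infty\}$.

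If all aggregators maximize total surplus, the game is a Cournot game among buyers. There, convexity of $Yp(Y)$ corresponds to the concave revenue condition of Murphy, Sherali and Soyster [6], and upward jumps of best responses are a classical cause of nonexistence [7]. These results do not cover a player who cares how its surplus is divided.

The closest results in form concern congestion games, where matroids [8] and polymatroids [9] are the maximal strategy structures that guarantee equilibria. In our game a strategy is a single number, and the polymatroid arises in the preferences.

### A. Summary of Results and Contributions

Theorem 2 gives a necessary and sufficient condition on the price and the criterion, within the classes of Assumption 1. The payment $Yp(Y)$ must be convex, and the upper level sets of the criterion must be contra-polymatroids. Any number of aggregators with such criteria have an equilibrium. For every other criterion we construct a market without one, so the existence theorem cannot be extended to any further criterion in the class.

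Corollaries 6 and 7 turn this into a design rule. A criterion that is strictly increasing in each surplus qualifies only if it is a function of the total. An aggregator may, however, guarantee its $k$ worst-off users a share $\ell_k$ of the total, for any convex schedule of shares. Theorem 8 shows that this freedom disappears with two periods and linear prices.

Section II sets up the model. Section III proves the characterization, Section IV derives its consequences, and Section V concludes.

### B. Limitations

The guarantee we characterize is a worst case over concave utilities. Our counterexamples use piecewise linear utilities, and a narrower class such as quadratics may admit more criteria. The necessity proof uses concavity of the criterion. We do not study uniqueness, which is conjectured in [5]. As in [5], users pay the market price and receive no side payments.

## II. Problem Formulation and Preliminaries

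We write $[N]=\{1,\dots,N\}$, $s_S=\sum_{i\in S}s_i$ and $r_+=\max\{r,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf e_i$ is the $i$th unit vector. A vector is *positive* if all its entries are.

### A. Allocation within an Aggregation

Consider an aggregator with $N$ users. At price $\pi$, user $i$ consumes $x_i\ge0$ and has surplus
$$s_i(x_i,\pi)=U_i(x_i)-\pi x_i .$$
The aggregator ranks surplus vectors by a *criterion* $\Phi:\mathbb R^N_+\to\mathbb R$. If it buys $y$ and the other players buy $z$ in total, its payoff is
$$J(y,z)=\max\Big\{\Phi(\mathbf s):\ \mathbf x\ge0,\ \sum_i x_i=y,\ \mathbf s=\mathbf s(\mathbf x,p(y+z))\ge0\Big\}. \tag{1}$$
We set $J=-\infty$ if no allocation is feasible. The purchase $y=0$ is always feasible.

Only the ranking induced by $\Phi$ matters. We therefore represent $\alpha$-fairness by the power mean of order $1-\alpha$, which is finite on all of $\mathbb R^N_+$. For $\alpha=0,1,\infty$ this is the arithmetic mean (social welfare), the geometric mean (proportional fairness) and the minimum (max-min fairness).

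### B. The Game Between Aggregators

A market has finitely many aggregators, each with its own users and criterion. A pure Nash equilibrium is a profile of purchases in which each aggregator maximizes (1) over $y\ge0$, given the others.

An *individual buyer* is an aggregator with one user and $\Phi(s)=s$. Its best responses maximize $U(y)-yp(y+z)$. A *$\Phi$-market* consists of one aggregator with criterion $\Phi$ and any finite number of individual buyers.

### C. Contra-Polymatroids

Let $f:2^{[N]}\to\mathbb R_+$ be nondecreasing with $f(\emptyset)=0$, and supermodular:
$$f(S)+f(T)\le f(S\cap T)+f(S\cup T).$$
The associated *contra-polymatroid* is
$$K(f)=\{\mathbf s\in\mathbb R^N:\ s_S\ge f(S)\text{ for all }S\subseteq[N]\}.$$
A set $S$ is *tight* at $\mathbf s$ if $s_S=f(S)$. By supermodularity, unions of tight sets are tight.

**Definition 1.** A criterion $\Phi$ is *polymatroidal* if every nonempty set $K_t=\{\mathbf s\ge0:\Phi(\mathbf s)\ge t\}$ is a contra-polymatroid.

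Social welfare, max-min fairness and the criterion of an individual buyer are polymatroidal.

## III. Nash Equilibria of the Aggregator Game

We use the classical greedy theorem of Edmonds [10], [11] in the following form.

**Proposition 1 (Greedy Theorem).** Let $\mathbf w\ge0$. A point $\mathbf s\in K(f)$ minimizes $\mathbf w\cdot\mathbf s$ over $K(f)$ if and only if every set $\{i:w_i>r\}$ with $r\ge0$ is tight at $\mathbf s$.

The following assumption holds throughout the paper.

**Assumption 1 (Utilities, Price and Criteria).**

a) Each utility $U_i:\mathbb R_+\to\mathbb R$ is continuous and concave, with $U_i(0)=0$.

b) The price $p:\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing and unbounded.

c) Each criterion is continuous and concave, and $\Phi(\mathbf s')>\Phi(\mathbf s)$ whenever $s_i'>s_i$ for all $i$.

By continuity, c) makes $\Phi$ nondecreasing. Our main result is the following.

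**Theorem 2.** Fix $p$ and $\Phi$ satisfying Assumption 1. The following are equivalent.

1. In every $\Phi$-market, each payoff is quasiconcave in the player's own purchase.
2. Every $\Phi$-market has a pure Nash equilibrium.
3. The function $Yp(Y)$ is convex and $\Phi$ is polymatroidal.

If $Yp(Y)$ is convex, quasiconcavity and existence hold in every market whose aggregators all use polymatroidal criteria, not necessarily the same one. If $p$ is affine and $\Phi$ is not polymatroidal, some $\Phi$-market with a single individual buyer has no pure equilibrium.

Section III-A proves the positive statements, including $3\Rightarrow1\Rightarrow2$. Sections III-B and III-C prove the negative ones.

### A. Proof of Theorem 2 when Condition 3 Holds

Fix $z\ge0$. We first check that the bill $e(y)=yp(y+z)$ is convex, as in [6]. This is the hypothesis if $z=0$, so let $z>0$. Take a line $\kappa Y-\gamma$ supporting $Yp(Y)$ at a point $Y_1\ge z$. Evaluating at $Y=0$ gives $\gamma\ge0$. Hence
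$$e(y)\ge\kappa y-\gamma\frac{y}{y+z},$$
with equality at $y=Y_1-z$. The right side is convex, so $e$ is a pointwise maximum of convex functions.

Now let $y^-<y<y^+$, and suppose that allocations $\mathbf x^\pm$ show $J(y^\pm,z)\ge t$. We must prove $J(y,z)\ge t$. Write $K_t=K(f)$ and $\pi=p(y+z)$. The set
$$A=\{\mathbf x\ge0:\ \mathbf s(\mathbf x,\pi)\in K(f)\}$$
is closed and convex. It contains $\mathbf x^+$, because $\pi<p(y^++z)$.

Let $\mathbf x^*$ minimize total consumption over $A$. Put $m=\sum_ix_i^*$ and $\mathbf s^*=\mathbf s(\mathbf x^*,\pi)$. It suffices to prove $m\le y$, since a point on the segment from $\mathbf x^*$ to $\mathbf x^+$ then has total $y$. We may assume $m>0$.

*1) Multipliers.* Regard $\mathbf x\ge0$ and $\mathbf s(\mathbf x,\pi)\ge0$ as defining a convex domain. The remaining constraints are $s_S\ge f(S)$ for the sets with $f(S)>0$. Each such set contains a user with $x_i^+>0$, so $\mathbf x^+$ satisfies its constraint strictly at the lower price $\pi$. Slater's condition thus gives multipliers $\lambda_S\ge0$. Put $\mathbf w=\sum_S\lambda_S\mathbf 1_S$.

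By complementary slackness, $\mathbf s^*$ minimizes $\mathbf w\cdot\mathbf s$ over $K(f)$. Also, $x_i^*$ minimizes $x_i-w_is_i(x_i,\pi)$ among consumptions with nonnegative surplus. This expression is zero at $x_i=0$ and positive where the surplus is negative, so that restriction can be dropped:
$$w_i\big(s_i(x_i,\pi)-s_i^*\big)\le x_i-x_i^*\qquad\text{for all }x_i\ge0. \tag{2}$$

*2) Changing the price.* Let $\bar w=\sum_iw_ix_i^*/m$. We claim that for every real $\delta$ and every $\mathbf x\ge0$ with $\mathbf s=\mathbf s(\mathbf x,\pi+\delta)\in K(f)$,
$$m\le(1-\delta\bar w)\sum_ix_i. \tag{3}$$
Since $s_i(x_i,\pi)=s_i+\delta x_i$, inequality (2) becomes
$$w_i(s_i-s_i^*)\le(1-\delta w_i)x_i-x_i^*. \tag{4}$$
Let $T=\{i:\delta w_i\ge1\}$. It is tight at $\mathbf s^*$ by Proposition 1, so $s_T\ge s_T^*$. For $i\in T$, (4) gives $w_i(s_i-s_i^*)\le-x_i^*$. Hence $s_i=s_i^*$ and $x_i^*=0$ for all $i\in T$.

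Define $\mu_i=w_i/(1-\delta w_i)$ for $i\notin T$, and let $\mu_i$ equal a larger positive constant on $T$. The map $w\mapsto w/(1-\delta w)$ is increasing where $\delta w<1$, and it fixes zero. So every set $\{i:\mu_i>r\}$ with $r\ge0$ equals some $\{i:w_i>r'\}$ with $r'\ge0$. By Proposition 1, $\mathbf s^*$ also minimizes $\boldsymbol\mu\cdot\mathbf s$ over $K(f)$. Therefore
$$0\le\boldsymbol\mu\cdot(\mathbf s-\mathbf s^*)\le\sum_{i\notin T}\Big(x_i-\frac{x_i^*}{1-\delta w_i}\Big).$$
The Cauchy–Schwarz inequality now gives
$$m^2\le\sum_{i\notin T}\frac{x_i^*}{1-\delta w_i}\ \sum_{i\notin T}x_i^*(1-\delta w_i)\le\Big(\sum_ix_i\Big)\,m(1-\delta\bar w),$$
which is (3).

*3) Quasiconcavity.* The function $h(u)=u-\bar w\,(e(u)-\pi u)$ is concave. Applying (3) to $\mathbf x^\pm$ with $\delta=p(y^\pm+z)-\pi$ gives $m\le h(y^\pm)$. Hence $m\le h(y)=y$, as required.

*4) Existence.* This step uses only quasiconcavity and Assumption 1. If $y\ge N$ is feasible, some user has $x_i\ge1$, so $p(y)\le U_i(x_i)/x_i\le U_i(1)$. Feasible purchases are therefore bounded. By compactness, $J$ is upper semicontinuous.

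The value $\max_yJ(y,z)$ is lower semicontinuous in $z$. To see this, take an optimal purchase and allocation, and cancel the consumption of every user with zero surplus. This hurts nobody. The resulting allocation remains feasible for nearby $z$, and its value varies continuously.

Thus the best-response correspondences have closed graphs and nonempty convex values. Kakutani's theorem gives an equilibrium. ∎

### B. Proof of Theorem 2 when $Yp(Y)$ Is Not Convex

Both counterexamples use a standard monotonicity argument.

**Lemma 3.** Let $0\le z<z'$. Suppose $Y$ maximizes $(Y-z)G(Y)$ over $[z,\infty)$, and $Y'$ maximizes $(Y'-z')G(Y')$ over $[z',\infty)$. If $G$ is strictly decreasing on $[0,Y]$, then $Y\le Y'$.

*Proof.* If $Y'<Y$, each point is feasible in the other problem. Adding the two optimality inequalities gives $(z'-z)(G(Y)-G(Y'))\ge0$, a contradiction. ∎

Suppose $Yp(Y)$ is not convex. Pointwise limits of convex functions are convex, so $e(y)=yp(y+z^*)$ is nonconvex for some $z^*>0$.

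The maximizers of $by-e(y)$ form a compact set that is upper hemicontinuous in $b\ge0$. It equals $\{0\}$ at $b=0$ and moves to infinity with $b$. If it were always an interval, these sets would cover $\mathbb R_+$, and $e$ would have a supporting line everywhere. So for some $b$ there are maximizers $y^-<y^+$ with none between them.

Put $Y^\pm=y^\pm+z^*$, and choose $\bar\pi$ with $p(Y^-)<\bar\pi<p(Y^+)$. Give the aggregator's users zero utility, so that it buys nothing. Add three individual buyers with utilities
$$by,\qquad\bar\pi\min\{y,4\eta\},\qquad\Lambda\min\{y,z^*-\eta\}.$$
Here $\eta\in(0,z^*)$ is so small that
$$\bar\pi-p(Y+4\eta)\ge\tfrac34\big(\bar\pi-p(Y)\big)\qquad\text{for all }Y\le Y^-.$$

Suppose $(y_1,y_2,y_3)$ is an equilibrium with total load $Y$. Buyers 2 and 3 do not exceed their caps, and $y_1$ is bounded independently of $\Lambda$. For large $\Lambda$, comparison with buying its cap gives $y_3\ge z^*-2\eta$.

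Let $z=y_2+y_3$. By Lemma 3 with $G=b-p$, $z<z^*$ implies $Y\le Y^-$, and $z>z^*$ implies $Y\ge Y^+$. If $z=z^*$, one of these two bounds also holds. Each is impossible.

- If $Y\ge Y^+$, then $y_2=0$. Hence $z<z^*$, which forces $Y\le Y^-$.
- If $Y\le Y^-$, comparison with buying $4\eta$ gives $y_2\ge3\eta$. Hence $z>z^*$, which forces $Y\ge Y^+$. ∎

### C. Proof of Theorem 2 when $\Phi$ Is Not Polymatroidal

We may now assume that $Yp(Y)$ is convex. We identify two local patterns of $\Phi$ that rule out the guarantee, and then show that a criterion with neither pattern is polymatroidal.

For a positive vector $\mathbf a$, let $\partial\Phi(\mathbf a)$ be the set of supergradients. By Assumption 1c), they are nonnegative and nonzero. We use three facts from [12, Theorems 23.4 and 25.6, Corollary 23.7.1].

- **(F1)** The directional derivative of $\Phi$ at $\mathbf a$ is $\psi(\mathbf u)=\min_{\boldsymbol\omega\in\partial\Phi(\mathbf a)}\boldsymbol\omega\cdot\mathbf u$. It is Lipschitz, nondecreasing and positively homogeneous. We have $\Phi(\mathbf a+\mathbf u)\le\Phi(\mathbf a)+\psi(\mathbf u)$, and the difference is $o(\|\mathbf u\|)$.
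- **(F2)** The set $\partial\Phi(\mathbf a)$ is the convex hull of the *limiting gradients*. These are the limits of gradients at points of differentiability tending to $\mathbf a$, and they form a compact set.
- **(F3)** The cone of inner normals to $K_{\Phi(\mathbf a)}$ at $\mathbf a$ is generated by $\partial\Phi(\mathbf a)$.

**Lemma 4.** Suppose that at some positive $\mathbf a$, after relabeling users, one of the following holds for all $\mathbf u\ge0$ supported on $I$.

- **(P1)** $I=\{1,2\}$ and $\psi(\mathbf u)=\omega_1u_1+\omega_2u_2$, where $\omega_1>\omega_2>0$.
- **(P2)** $I=\{1,2,3\}$ and $\psi(\mathbf u)=\min\{(u_1+u_2)/\sigma,\ (u_1+u_3)/\tau\}$, where $0<\sigma\le\tau$.

Then some $\Phi$-market with two individual buyers has no pure equilibrium. If $p$ is affine, one buyer suffices.

*Proof. 1) A limit game with no equilibrium.* Put $\boldsymbol\beta=(1/\omega_1,1/\omega_2)$ under (P1), and $\boldsymbol\beta=(1,2,2)$ under (P2). Let $\bar\beta=\max_i\beta_i$, and define
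$$g(r)=\max\Big\{\psi\Big(\sum_{i\in I}(\beta_i-r)_+\,\xi_i\mathbf e_i\Big):\ \boldsymbol\xi\ge0,\ \sum_{i\in I}\xi_i=1\Big\}. \tag{5}$$
Under (P1), $g(r)=\max\{1-\omega_1r,\ 1-\omega_2r,\ 0\}$.

Under (P2) and for $r<2$, $1/g(r)$ is the least total $\sum_i\xi_i$ that achieves $u_1+u_2\ge\sigma$ and $u_1+u_3\ge\tau$, where $u_i=(\beta_i-r)_+\xi_i$. An optimal choice is $u_1=\sigma$ for $r\le0$, and $u_1=0$ for $r\ge0$. Thus
$$\frac1{g(r)}=\begin{cases}\dfrac{\sigma}{1-r}+\dfrac{\tau-\sigma}{2-r},&r\le0,\\[2mm]\dfrac{\sigma+\tau}{2-r},&0\le r<2.\end{cases}$$
The left and right derivatives of $1/g$ at zero are $(3\sigma+\tau)/4$ and $(\sigma+\tau)/4$.

In both cases $g$ is positive and strictly decreasing below $\bar\beta$, and zero from $\bar\beta$ on. It tends to infinity as $r\to-\infty$, and
$$g'(0-)<g'(0+). \tag{6}$$

Choose $R>2$ so large that $(R/2-1)\,g(-R/2)>(R+\bar\beta)\,g(0)$. In the limit game a rival buys $\zeta\ge0$, the aggregator buys $P-\zeta\ge0$, and the aggregator's payoff is
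$$(P-\zeta)\,g(P-R).$$
The load $P=R$ is never optimal for the aggregator. For $\zeta<R$ this follows from (6), and for $\zeta=R$ a positive payoff is available.

Let $\zeta^*$ be the supremum of those $\zeta$ for which some optimal load is below $R$. By the choice of $R$, this happens at $\zeta=1$, so $1\le\zeta^*\le R$. By this definition and Lemma 3, every optimal load satisfies
$$P<R\ \Rightarrow\ \zeta\le\zeta^*,\qquad P>R\ \Rightarrow\ \zeta\ge\zeta^*. \tag{7}$$

Give the rival the payoff $\zeta(b_0-P)$, where $b_0=R+\zeta^*$. Its best response to the aggregator's purchase satisfies $\zeta=(b_0-P)_+$. So $P<R$ gives $\zeta>\zeta^*$, and $P>R$ gives $\zeta<\zeta^*$. Both contradict (7), and the limit game has no equilibrium.

*2) The market.* Since $Yp(Y)$ is convex, $p$ is locally Lipschitz on $(0,\infty)$. It is strictly increasing, so $c=p'(Y_0)$ exists and is positive at some $Y_0>0$. If $p$ is affine, take $Y_0=0$ instead.

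Set $b_i=R+\beta_i$ for $i\in I$, and $b_i=0$ for the other users. For small $\varepsilon>0$, put $q_i=p(Y_0)+c\varepsilon b_i$ for $i=0,\dots,N$. The users have utilities
$$U_i(x)=q_ix+a_i\min\{x/\varepsilon^2,1\}. \tag{8}$$
So a very small amount of energy brings the group close to the surplus vector $\mathbf a$. The rival has utility $q_0y$. A base load buyer has utility $\varepsilon^{-2}\min\{y,Y_0\}$, and is omitted if $Y_0=0$.

Suppose these markets have equilibria along a sequence $\varepsilon\to0$. Denote the purchases of the aggregator, the rival and the base load by $y$, $z$ and $v$. Let $Y$ be their sum, $\pi=p(Y)$, and $\mathbf x$ an optimal allocation. The base load does not exceed its cap, so $v\le Y_0$.

*3) The purchases $y$ and $z$ are $O(\varepsilon)$.* If $\pi\le\max_{0\le i\le N}q_i$, then $Y\le Y_0+O(\varepsilon)$.

Otherwise $z=0$, and user $i$ has surplus at most $\max\{0,\ a_i+(q_i-\pi)\varepsilon^2\}$. If $y>N\varepsilon^2$, buying just $\varepsilon^2$ for each user would lower the price and make every user strictly better off. Hence $y\le N\varepsilon^2$, and again $Y\le Y_0+O(\varepsilon)$.

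By buying $Y_0$, the base load can secure $\varepsilon^{-2}Y_0-O(1)$. So $v=Y_0-O(\varepsilon^2)$, and therefore $y,z=O(\varepsilon)$. Pass to a subsequence with $\mathbf x/\varepsilon\to\boldsymbol\xi$ and $z/\varepsilon\to\zeta$, and put $P=\zeta+\sum_i\xi_i$.

*4) Passing to the limit.* We have $\pi=p(Y_0)+c\varepsilon(P+o(1))$. Thus
$$s_i\le a_i+c\varepsilon^2\big((b_i-P)_+\,\xi_i+o(1)\big),$$
where $(b_i-P)_+=0$ for $i\notin I$. By (F1) and (5), the aggregator's equilibrium payoff is at most
$$\Phi(\mathbf a)+c\varepsilon^2\big((P-\zeta)\,g(P-R)+o(1)\big). \tag{9}$$

Take any $P'>\zeta$ with $g(P'-R)>0$. Let $\boldsymbol\xi'$ attain (5) at $r=P'-R$, extended by zero outside $I$. It is supported on users with $b_i>P'$, since otherwise rescaling would improve it. The deviation $x_i'=\varepsilon^2+\varepsilon(P'-\zeta)\xi_i'$ gives every user a positive surplus. By (F1), its value is
$$\Phi(\mathbf a)+c\varepsilon^2\big((P'-\zeta)\,g(P'-R)+o(1)\big). \tag{10}$$
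Comparing (9) and (10) shows that $P$ is optimal in the limit game.

The rival's payoffs, divided by $c\varepsilon^2$, converge to its limit payoffs both at the equilibrium and at each deviation $\varepsilon\zeta'$. So $(P,\zeta)$ is an equilibrium of the limit game, a contradiction. Hence the market has no equilibrium for all small $\varepsilon$. ∎

**Lemma 5.** If neither (P1) nor (P2) occurs at any positive point, then $\Phi$ is polymatroidal.

*Proof. 1) Level sets are polyhedra.* Since (P1) does not occur, the positive entries of any gradient are equal. So every limiting gradient has the form $\gamma\mathbf 1_S$, with $\gamma>0$ and $S\neq\emptyset$.

Fix a nonempty $K=K_t$ and define $f(S)=\inf_{\mathbf s\in K}s_S$. This function is nonnegative and nondecreasing, with $f(\emptyset)=0$.

If $\mathbf s\ge0$ lies outside $K$, choose $\theta>0$ so that $\mathbf a=\mathbf s+\theta\mathbf 1$ has $\Phi(\mathbf a)=t$. A limiting gradient $\gamma\mathbf 1_S$ at $\mathbf a$ shows that $f(S)=a_S>s_S$. Hence
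$$K=\{\mathbf s:\ s_S\ge f(S)\text{ for all }S\}.$$
This is a full-dimensional polyhedron in $\mathbb R^N_+$. It remains to prove that $f$ is supermodular.

*2) Faces of codimension two.* Let $F$ be such a face, lying on facets with inner normals $\mathbf 1_S$ and $\mathbf 1_T$. We claim that $S$ and $T$ are nested or disjoint.

Otherwise, relabel so that $1\in S\cap T$, $2\in S\setminus T$ and $3\in T\setminus S$. A combination of $\mathbf 1_S$ and $\mathbf 1_T$ with two positive coefficients then has two different positive entries. So $\mathbf 1_S$ and $\mathbf 1_T$ are the only nonzero indicator vectors in the normal cone of $F$.

Take $\mathbf a$ in the relative interior of $F$. It is positive, since $a_i=0$ would put $\mathbf e_i$ in the normal cone. As a positive boundary point of $K$, it has $\Phi(\mathbf a)=t$. By (F2) and (F3), each limiting gradient at $\mathbf a$ is a multiple of $\mathbf 1_S$ or $\mathbf 1_T$, and both kinds occur.

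Let $1/\sigma$ and $1/\tau$ be the smallest coefficients of the two kinds. Then $\psi(\mathbf u)=\min\{u_S/\sigma,\ u_T/\tau\}$ for $\mathbf u\ge0$. After swapping $S$ and $T$ if needed, this is (P2), a contradiction.

*3) All faces.* Let $V_F$ be the linear span of the normal cone of a face $F$. We show by induction on $\dim V_F$ that $V_F$ is closed under squaring each coordinate. This is clear in dimension at most one. In dimension two it follows from step 2.

Let $\dim V_F\ge3$. The normal cone is pointed, so it has at least three facets. These span distinct hyperplanes of $V_F$, each equal to $V_{F'}$ for a face $F'\supset F$.

Take $\mathbf d\perp V_F$. By induction, the quadratic form $Q(\mathbf w)=\sum_id_iw_i^2$ vanishes on each of these hyperplanes. A nonzero quadratic form vanishes on at most two hyperplanes, so $Q$ vanishes on $V_F$. As $\mathbf d$ was arbitrary, $V_F$ is closed under squaring.

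*4) Edges.* Let $\mathbf d$ be the direction of a bounded or unbounded edge $F$, so that $V_F=\mathbf d^\perp$. Suppose $d_i$ and $d_k$ are nonzero, with $i\ne k$. Squaring $d_k\mathbf e_i-d_i\mathbf e_k\in V_F$ gives $d_id_k(d_i+d_k)=0$. So any two nonzero entries of $\mathbf d$ are opposite, and $\mathbf d$ is parallel to some $\mathbf e_i$ or $\mathbf e_i-\mathbf e_k$.

These edge directions are known to characterize polymatroidal structure (see [11]); we include the short argument. A vector $\mathbf w$ with distinct positive entries is orthogonal to no edge, so it is minimized over $K$ at a unique vertex. That vertex is locally constant in $\mathbf w$, so it depends only on the order of the entries. By continuity, it also minimizes $s_A$ for every initial segment $A$ of the decreasing order.

Given $S$ and $T$, choose an order in which $S\cap T$ and $S\cup T$ are initial segments, and let $\mathbf s$ be its vertex. Then
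$$f(S\cap T)+f(S\cup T)=s_S+s_T\ge f(S)+f(T).\qquad∎$$

Lemmas 4 and 5 complete the proof of Theorem 2.

## IV. Consequences for the Choice of Criterion

### A. Strictly Increasing Criteria

**Corollary 6.** Suppose $\Phi$ satisfies Assumption 1c) and is strictly increasing in each coordinate at positive points. Then $\Phi$ is polymatroidal if and only if it depends only on total surplus. In particular, for $N\ge2$, $0<\alpha<\infty$ and any price satisfying Assumption 1b), some market with an $\alpha$-fair aggregator has no pure equilibrium.

*Proof.* Let $\Phi$ be polymatroidal. A facet of $K_t$ that contains a positive point has some normal $\mathbf 1_S$, and $\Phi=t$ at its positive points. If $i\notin S$, moving along $\mathbf e_i$ stays in the facet, contradicting strict monotonicity. So $S=[N]$. All other facets lie in coordinate hyperplanes.

Hence each nonempty $K_t$ has the form $\{\mathbf s\ge0:s_{[N]}\ge\gamma\}$, and $\Phi$ depends only on the total. Conversely, sets of this form are contra-polymatroids. The last statement follows from Theorem 2. ∎

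### B. Floors on the Lorenz Curve

Let $L_k(\mathbf s)$ be the sum of the $k$ smallest entries of $\mathbf s$. A *share schedule* is a sequence $0=\ell_0\le\ell_1\le\dots\le\ell_N=1$ with nondecreasing increments. Define
$$\Phi_\ell(\mathbf s)=\min_{k:\ \ell_k>0}\frac{L_k(\mathbf s)}{\ell_k}. \tag{11}$$
Each upper level set of $\Phi_\ell$ consists of the vectors that dominate a reference vector in the generalized Lorenz order [13].

**Corollary 7.** A symmetric criterion that satisfies Assumption 1c) and is positively homogeneous of degree one is polymatroidal if and only if it is a positive multiple of some $\Phi_\ell$.

Moreover, fix the other players' purchases and suppose that an aggregator using $\Phi_\ell$ has a positive optimal payoff. Then each of its optimal outcomes is Pareto efficient for its users, and maximizes their total surplus subject to
$$L_k(\mathbf s)\ge\ell_k\,s_{[N]}\qquad\text{for all }k. \tag{12}$$

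*Proof.* A homogeneous criterion is determined by $K_1$. If $K_1=K(f)$, Proposition 1 gives $f(S)=\min_{K_1}s_S$. By symmetry this depends only on $|S|$. A function of $|S|$ is supermodular exactly when its increments are nondecreasing. Normalizing $f([N])=1$ gives (11). Conversely, for $t>0$ the level set of $\Phi_\ell$ is $K(f)$ with $f(S)=t\ell_{|S|}$.

Now let $\mathbf s$ be optimal with value $t>0$, and suppose $s_{[N]}>t$. Since unions of tight sets are tight, some user $i$ lies in no tight set. In particular $s_i>0$, so $x_i>0$.

Buy slightly less for this user. The sets containing $i$ stay slack. Every other set with $f(S)>0$ contains a consuming user, and gains strictly from the lower price. So $\Phi_\ell$ increases, a contradiction.

Hence $s_{[N]}=t$, and (12) holds. Any outcome satisfying (12) has value equal to its total surplus, which is therefore at most $t$. A Pareto improvement on $\mathbf s$ would be optimal with total above $t$, which we have just excluded. ∎

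For example, fix $\theta\in(0,1]$ and take $\ell_k=\theta k/N$ for $k<N$. This gives
$$\Phi(\mathbf s)=\min\Big\{\sum_is_i,\ \frac N\theta\min_is_i\Big\},$$
which promises every user a fraction $\theta$ of the average surplus. The choice $\theta=1$ is max-min fairness, and the schedule with $\theta=0$ is social welfare. This family has the same endpoints as $\alpha$-fairness, and all its members guarantee an equilibrium when $Yp(Y)$ is convex.

The convexity of the schedule matters. With three users, the criterion $L_2$ has pattern (P2) at $\mathbf a=(1,2,2)$, whereas $\min\{2L_2,L_3\}$ is polymatroidal.

### C. Markets with Two Periods

Now let each player buy energy in two periods, with the price in each period set by that period's load. A user's utility is a sum of two functions satisfying Assumption 1a). The criterion and the constraint $\mathbf s\ge0$ apply to the surpluses summed over both periods.

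**Theorem 8.** Let $p(Y)=cY$ with $c>0$, and let $\Phi$ satisfy Assumption 1c). Every two-period $\Phi$-market has a pure Nash equilibrium if and only if $\Phi(\mathbf s)$ depends only on $s_S$ for one fixed set $S$. If $\Phi$ is symmetric, this means that it depends only on total surplus.

*Proof.* A criterion of this form is polymatroidal and strictly increasing in $s_S$. Cancelling the consumption of a user with negative surplus hurts nobody, so the constraint $\mathbf s\ge0$ does not change the optimal value of $s_S$. Each player's problem therefore separates over the periods, and a pair of one-period equilibria is an equilibrium.

For the converse, suppose $\Phi$ is not of this form, and rescale energy so that $c=1$. If $\Phi$ is not polymatroidal, use Theorem 2 with zero utilities in the second period. So assume that it is polymatroidal. We use the second period to move surplus between two users at the rate of two to one, which creates pattern (P1).

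*1) Choosing a point.* Suppose the normal cone of $K_{\Phi(\mathbf a)}$ were a single ray at every positive $\mathbf a$. That ray is spanned by some $\mathbf 1_{S(\mathbf a)}$. Supergradients are nonzero and locally bounded, and their graph is closed. So $S(\mathbf a)$ would be locally constant, hence constant. Then $\Phi$ would depend only on $s_S$.

Thus some positive $\mathbf a$ lies on at least two facets of its level set. Moving it slightly along the boundary, we may assume that it lies on exactly two, with normals $\mathbf 1_S\ne\mathbf 1_T$. Relabel so that $2\in S\setminus T$ and $1\in T$.

By (F3), every supergradient at $\mathbf a$ has $\omega_1+\omega_2>0$. Also, some supergradient has $\omega_1=2\omega_2$. It is a multiple of $\mathbf 1_S+\mathbf 1_T$ if $1\in S$, and of $\mathbf 1_S+2\cdot\mathbf 1_T$ otherwise. This supergradient is orthogonal to $\mathbf d=2\mathbf e_2-\mathbf e_1$, so
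$$\tilde\psi(\mathbf u)=\max_{\delta\in\mathbb R}\psi(\mathbf u+\delta\mathbf d)$$
is finite. The maximum is attained: all gradients of $\Phi$ are multiples of indicator vectors, so $\psi$ is piecewise linear by (F2).

For $\mathbf u\ge0$ supported on $\{1,2\}$, we have $\mathbf u+u_1\mathbf d=(2u_1+u_2)\mathbf e_2$. Hence
$$\tilde\psi(\mathbf u)=\kappa(2u_1+u_2),\qquad\kappa=\tilde\psi(\mathbf e_2),$$
and $3\kappa\ge\psi(\mathbf e_1+\mathbf e_2)>0$. So $\tilde\psi$ has pattern (P1).

*2) The market.* Fix $D>0$ with $2D^2<a_1$, and put $H=\varepsilon^{3/2}$. In the first period, use the two-player market of Lemma 4 built from $\tilde\psi$, with $\mathbf a$ in (8) replaced by
$$\mathbf a'=\mathbf a-(2D^2-DH)\mathbf e_1-2DH\,\mathbf e_2.$$
In the second period, users 1 and 2 have utilities $3D\min\{x,D\}$ and $3D\min\{x,2H\}$. All other second-period utilities are zero, so the rival buys nothing then.

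Let $\tilde{\mathbf s}$ be the second-period surplus vector. Suppose only users 1 and 2 consume, in amounts $x\le D$ and $h\le2H$. For small $\varepsilon$,
$$2\tilde s_1+\tilde s_2=(2x+h)(3D-x-h)\le4D^2-h^2,$$
because the middle expression increases in $x$ on $[0,D]$. Consumption above the caps, or by other users, only lowers surpluses. Since $2a_1'+a_2'=2a_1+a_2-4D^2$, every second-period allocation satisfies
$$\mathbf a'+\tilde{\mathbf s}\le\mathbf a+\delta\mathbf d\qquad\text{for some }\delta\in\mathbb R. \tag{13}$$
Conversely, for $|\delta|\le DH$, the choice $x=D$ and $h=H+\delta/D$ gives
$$\mathbf a'+\tilde{\mathbf s}=\mathbf a+\delta\mathbf d+O(\varepsilon^3). \tag{14}$$

*3) Passing to the limit.* Suppose equilibria exist along a sequence $\varepsilon\to0$. Step 3 of Lemma 4 applies to the first period, with the second-period allocation held fixed. By (13) and (F1), the upper bound (9) holds with $g$ defined from $\tilde\psi$.

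To attain (10), combine the first-period deviation of Lemma 4 with the shift $\delta=O(\varepsilon^2)$ that attains the maximum in $\tilde\psi$. This shift is available by (14), since $\varepsilon^2=o(H)$. We again obtain an equilibrium of the limit game, which is impossible. ∎

## V. Conclusion and Future Work

Under Assumption 1, the equilibrium guarantee sought in [5] holds exactly when $Yp(Y)$ is convex and the criterion is polymatroidal. With two or more users, only $\alpha=0$ and $\alpha=\infty$ qualify within the $\alpha$-fair family. Convex floors on the Lorenz curve supply intermediate degrees of fairness that do qualify. With two periods and linear prices, social welfare is the only symmetric ranking that remains.

It remains open whether the necessity part of Theorem 2 extends to nonconcave criteria. It would also be useful to know which restrictions on utilities allow Lorenz floors in multi-period and networked markets.
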